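# An Existence Theorem for Quasiconvex Integrals of Higher Order and Linear Growth Based on a Truncation Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study lower semicontinuity and the existence of minimizers for

$$I(u)=\int_\Omega f(x,Ju,\nabla^l u)\,dx,\qquad Ju=(u,\nabla u,\dots,\nabla^{l-1}u). \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is bounded and open, $u$ has values in $\mathbb R^d$, and $n,d,l$ are arbitrary positive integers. We write the integrand as $f(x,z,\xi)$.

Rothe [22] proved that $I$ attains its minimum on each closed ball of $W^{l,p}$, $p>1$, if $f$ is convex in $\xi$, Hölder continuous in $z$, and satisfies certain integrability conditions. For nonnegative Carathéodory integrands of $p$-growth, convexity has since been replaced by quasiconvexity in the sense of Meyers [20], [8]. Our subject is the exponent $p=1$. A bounded sequence then subconverges in general only in $W^{l-1,1}$, and the $l$-th derivative of the limit is a measure. Moreover, the $l$-th derivatives of the sequence may concentrate exactly where the lower derivatives are far from their limits.

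For $l=1$ this situation was treated by Fonseca and Müller [15], [16]; see also [13], [21]. For $l\ge2$, integrands independent of $z$ are treated in [2], [6], [18]. Fonseca, Leoni, Malý and Paroni [14] allowed dependence on $z$. Under continuity and local coercivity assumptions they proved lower semicontinuity if $f(x,z,\cdot)$ is convex, polyconvex, or quasiconvex in the more restrictive first order sense. Apart from special cases such as $f=c(x)h(\xi)$, they left open the case of Meyers' quasiconvexity. The reductions of higher order to first order quasiconvexity in [10], [9] require $p>1$. The recent representation theorem of [11] admits dependence on $z$, but it expresses the bulk and jump densities as limits of minimum problems on shrinking cubes.

We answer the question of [14] affirmatively and determine the relaxed integral. Let $f\ge0$ be quasiconvex in $\xi$ in Meyers' sense. The following statements will be proved; the exact hypotheses are listed in section 2.

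α) Suppose that, at each $(x,z)$ where $f(x,z,\cdot)\not\equiv0$, the integrand is coercive, has linear growth, and is lower semicontinuous in $(x,z)$ uniformly in $\xi$. If $u\in BV^l$ and $Ju_j\to Ju$ in measure, then $\liminf I(u_j)$ is at least the sum of the absolutely continuous and Cantor energies of $u$ (theorem 3.1). No bound on $\nabla^lu_j$ is assumed.

β) Suppose that the growth and coercivity bounds are uniform, and that $f$ is continuous up to $|\xi|=\infty$. Then the relaxation $\bar I$ of $I$ to $BV^l$ is the sum of these two energies and a jump energy given by a cell formula (theorem 4.1).

γ) Under the assumptions of β), and for Lipschitz $\Omega$, the integral $\bar I$ attains its minimum on each closed ball of $BV^l$ (theorem 5.1).

For example, α) applies to $c(x,z)h(\xi)$ for every lower semicontinuous $c\ge0$ and every quasiconvex $h\ge0$ with linear growth from above and below.

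The obstacle, as pointed out in [14] and [10], is that a truncated gradient is no longer a gradient. Theorem 3.2 removes it. That theorem changes $v$ on a small set so that $|Jv|<M$ everywhere, and the new $l$-th derivative has *small* integral over that set. It uses no information on $\nabla^lv$ where $|Jv|\ge M$.

The proof is given in Appendix A. As in the first order theory, we select a level set of $|Jv|$ of small area. Off a family of balls with small total surface, $v$ satisfies Whitney's compatibility conditions; this step is related to the boxing inequality and to Ambrosio's Lipschitz approximation in $SBV$ [3]. We then smooth the Whitney extension on each ball at the scale of that ball. The partition of unity used for this obeys estimates that do not depend on how the balls overlap.

With the truncation available, α) and β) are proved by the blow-up method of [15], [16], [4] (sections 3 and 4), and γ) follows (section 5). In Appendix B the truncation is applied for $p>1$. It gives lower semicontinuity under local coercivity alone, along sequences that need not be bounded in $W^{l,p}$. For nonnegative integrands this contains Rothe's theorem.

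## 2. Preliminaries

Let $E_m$ be the space of symmetric $m$-linear maps from $\mathbb R^n$ to $\mathbb R^d$, with the Euclidean tensor norm, and let $Z=E_0\times\dots\times E_{l-1}$. We write $z=(z',\zeta)$ with $\zeta\in E_{l-1}$, and correspondingly $Ju=(J'u,\nabla^{l-1}u)$. For $l=1$ the primed quantities are absent, and polynomials of degree $\le l-2$ are zero. We abbreviate $a\otimes\nu\otimes\dots\otimes\nu\in E_m$ to $a\otimes\nu^m$.

A *unit cube* is an open cube of side 1 and center 0, in any orientation. Open balls are denoted by $B(x,r)$ and $B_r=B(0,r)$. The volume of the unit ball of $\mathbb R^m$ is $\omega_m$, with $\omega_0=1$.

A continuous function $h$ on $E_l$ is *quasiconvex* if

$$h(\xi)\le\int_Qh(\xi+\nabla^l\varphi)\,dy \tag{2.1}$$

for all $\xi$, all unit cubes $Q$, and all $\varphi\in C_c^\infty(Q)$. It is standard that (2.1) then holds for smooth $Q$-periodic $\varphi$, and that $h$ is convex along each direction $a\otimes\nu^l$ [20], [7]. (For locally bounded Borel functions satisfying (2.1), continuity is automatic.)

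The space $BV^l(\Omega)$ consists of those $u\in W^{l-1,1}(\Omega)$ for which $D^lu$ is a finite measure. Its norm is $\|u\|_{W^{l-1,1}}+|D^lu|(\Omega)$. We write

$$D^lu=\nabla^lu\,\mathcal L^n+D^cu+D^ju$$

for the decomposition into absolutely continuous, Cantor and jump parts. The jump set of $\nabla^{l-1}u$ is denoted by $S$, its normal by $\nu$, and the traces by $\zeta^\pm$. We use the following facts from [5; chapters 2, 3], [4; proposition 2.2] and [1].

(F1) Let $\mu$ and $\sigma\ge0$ be Radon measures. For $\sigma$-a.e. $x$, the quotient $\mu(x+rO)/\sigma(x+rO)$ tends to $d\mu/d\sigma(x)$ as $r\to0$, simultaneously for all bounded open convex $O\ni0$. The Lebesgue point theorem holds for these sets as well.

(F2) The measure $|D^lu|$ vanishes on $\mathcal H^{n-1}$-null sets. Up to such a set, all points are Lebesgue points of $J'u$, and all points outside $S$ are Lebesgue points of $Ju$. We always use the Lebesgue values.

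(F3) For $|D^cu|$-a.e. $x$ we have $r^{-n}|D^lu|(B(x,r))\to\infty$ and $r^{1-n}|D^lu|(B(x,r))\to0$. Moreover $dD^lu/d|D^lu|(x)$ has rank one, and hence by symmetry has the form $a\otimes\nu^l$ with $|\nu|=1$.

(F4) We have $D^ju=(\zeta^+-\zeta^-)\otimes\nu\,\mathcal H^{n-1}\llcorner S$. For $\mathcal H^{n-1}$-a.e. $x\in S$, symmetry gives $\zeta^+-\zeta^-=a\otimes\nu^{l-1}$, and the measures $r^{1-n}|D^lu|(x+r\,\cdot)$ converge weakly to $|a|\,\mathcal H^{n-1}\llcorner\nu^\perp$.

The following conditions on $f:\Omega\times Z\times E_l\to[0,\infty)$ will be used.

A) $f$ is a Borel function, and each $f(x,z,\cdot)$ is quasiconvex.

B) For each $(x_0,z_0)$, the function $h=f(x_0,z_0,\cdot)$ either vanishes identically or has the following two properties. For some $L=L(x_0,z_0)>0$,

$$L^{-1}|\xi|-L\le h(\xi)\le L(1+|\xi|). \tag{2.2}$$

For each $\varepsilon>0$ there is a neighborhood of $(x_0,z_0)$ in which

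$$f(x,z,\xi)\ge(1-\varepsilon)h(\xi)-\varepsilon\qquad\text{for all }\xi. \tag{2.3}$$

C) All the functions $f(x,z,\cdot)$ satisfy (2.2) with one constant $L$.

D) The function $F(x,z,s,\xi)=sf(x,z,\xi/s)$, $s>0$, extends continuously to $\Omega\times Z\times[0,\infty)\times E_l$.

Put $f^\infty(x,z,\xi)=\limsup_{t\to\infty}f(x,z,t\xi)/t$. Under C) and D), the function $F$ is positively homogeneous of degree one in $(s,\xi)$, satisfies $0\le F\le L(s+|\xi|)$, and equals $f^\infty$ for $s=0$. Since $F$ is uniformly continuous on compact sets, C) and D) imply B).

The diffuse energy of $u\in BV^l(\Omega)$ on a Borel set $X$ is

$$I_d(u;X)=\int_Xf(x,Ju,\nabla^lu)\,dx+\int_Xf^\infty\Big(x,Ju,\frac{dD^cu}{d|D^cu|}\Big)\,d|D^cu|. \tag{2.4}$$

To define the jump energy, let $|\nu|=1$ and $\zeta^+-\zeta^-=a\otimes\nu^{l-1}$, and set

$$q(y)=\frac{\zeta^-[y,\dots,y]+a\,(y\cdot\nu)^{l-1}1_{\{y\cdot\nu>0\}}}{(l-1)!}. \tag{2.5}$$

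Thus $\nabla^{l-1}q=\zeta^\pm$ for $\pm y\cdot\nu>0$. A *profile* is a pair $(Q,\varphi)$ with the following properties: $Q$ is a unit cube with an edge parallel to $\nu$; $\varphi\in C^\infty(\mathbb R^n)$ equals $q$ for $|y\cdot\nu|\ge\frac12$; and the edges of $Q$ orthogonal to $\nu$ are periods of $\varphi-q$. Under C) and D) we define

$$K(x,z',\zeta^+,\zeta^-,\nu)=\inf_{(Q,\varphi)}\int_Qf^\infty(x,z',\nabla^{l-1}\varphi,\nabla^l\varphi)\,dy, \tag{2.6}$$

$$\bar I(u)=I_d(u;\Omega)+\int_SK(x,J'u,\zeta^+,\zeta^-,\nu)\,d\mathcal H^{n-1}. \tag{2.7}$$

Clearly $\bar I=I$ on $W^{l,1}(\Omega)$.

Fix a smooth function $\chi$ equal to 0 on $(-\infty,-\frac14]$ and to 1 on $[\frac14,\infty)$. For $k\ge1$, let $q_k$ be obtained from (2.5) by replacing the indicator function with $\chi(k\,y\cdot\nu)$. Then $(Q,q_k)$ is a profile for each $Q$ as above, $q_k\to q$ in $W^{l-1,1}_{\rm loc}$, and

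$$|\nabla^lq_k|\le Ck|a|\,1_{\{|y\cdot\nu|\le1/k\}}. \tag{2.8}$$

In particular $K\le C|a|$. Every profile has the form $Q=R(-\frac12,\frac12)^n$, $\varphi=q_1+\psi\circ R^{-1}$, where $R$ is orthogonal, $Re_n=\nu$, and $\psi$ ranges over a fixed class. For fixed $\psi$ the integral in (2.6) is continuous in $(x,z',\zeta^-,a,R)$. Hence $K$ is upper semicontinuous, and (2.7) is well defined.

## 3. The lower semicontinuity of the diffuse energy

The object of this section is

**Theorem 3.1.** *Assume A) and B). Let $u\in BV^l(\Omega)$ and $u_j\in W^{l,1}_{\rm loc}(\Omega)$, and let $Ju_j\to Ju$ in measure. Then*

$$I_d(u;\Omega)\le\liminf_{j\to\infty}I(u_j).$$

It rests on the following truncation theorem, which is proved in Appendix A.

**Theorem 3.2.** *Let $U'\Subset U$ be bounded open sets in $\mathbb R^n$, and let $\Lambda,\varepsilon>0$. There is an $M_0$ with the following property. Suppose that $M\ge M_0$, $v\in C^\infty(U)$, and*

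$$\int_U\min\{|Jv|,M\}\,dx+\int_{\{|Jv|<M\}}|\nabla^lv|\,dx\le\Lambda. \tag{3.1}$$

*Then there are $w\in C^\infty(U')$ and an open set $G\subset U'$ such that*

$$w=v\ \text{ in }G,\qquad |Jw|<M\ \text{ in }U',\qquad\int_{U'\setminus G}\big(1+|Jw|+|\nabla^lw|\big)\,dx\le\varepsilon. \tag{3.2}$$

We use it through the next lemma. For a function $H$ on $E_{l-1}\times E_l$ we write $H[\varphi]=H(\nabla^{l-1}\varphi,\nabla^l\varphi)$.

**Lemma 3.1.** *Let $Q$ be a unit cube, $v\in W^{l-1,1}(Q)$, $v_k\in W^{l,1}(Q)$, $M_k\to\infty$, and $A_k=\{|Jv_k|<M_k\}$. Suppose that*

(a) *$\int_Q\min\{|Jv_k-Jv|,M_k\}\,dy\to0$ and $\sup_k\int_{A_k}|\nabla^lv_k|\,dy<\infty$;*

(b) *$b_k\in C^\infty(\mathbb R^n)$, $b_k\to v$ in $W^{l-1,1}(Q)$, and $\lim_{s\uparrow1}\limsup_k\int_{Q\setminus sQ}|\nabla^lb_k|\,dy=0$;*

(c) *the functions $H_k$ are continuous, and $0\le H_k(\zeta,\xi)\le L(1+|\xi|)$.*

*Let $m_k$ be the infimum of $\int_QH_k[\varphi]\,dy$ over $\varphi\in b_k+C_c^\infty(Q)$. Then*

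$$\limsup_{k\to\infty}\Big(m_k-\int_{A_k}H_k[v_k]\,dy\Big)\le0.$$

*Proof.* For fixed $k$, approximate $v_k$ in $W^{l,1}(Q)$ by smooth maps $v^i$, with dominated a.e. convergence of all derivatives up to order $l$. The upper limit of the indicator functions of $\{|Jv^i|<M_k/2\}$ is at most $1_{A_k}$ a.e. For large $i$, the integrals of $H_k[v^i]$ and $|\nabla^lv^i|$ over this set therefore exceed the corresponding integrals for $v_k$ over $A_k$ by at most $1/k$. After halving $M_k$, we may thus assume that $v_k$ is smooth.

Fix $s<1$. By (a), condition (3.1) holds in $Q$ with a constant independent of $k$. For large $k$, theorem 3.2 gives $w_k\in C^\infty(sQ)$ and open sets $G_k\subset A_k\cap sQ$ with $w_k=v_k$ in $G_k$ and

$$\int_{sQ\setminus G_k}\big(1+|Jw_k|+|\nabla^lw_k|\big)\,dy\to0. \tag{3.3}$$

On $A_k$ we have

$$|Jv_k-Jv|\le2\min\{|Jv_k-Jv|,M_k\}+2|Jv|\,1_{\{|Jv|>M_k\}}.$$

Together with (a) and (3.3), this shows that $w_k\to v$ in $W^{l-1,1}(sQ)$ and that $\int_{sQ}|\nabla^lw_k|\le C$.

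We adjust the boundary values by De Giorgi's averaging argument. Take $N$ functions $\kappa_i\in C_c^\infty(sQ;[0,1])$, equal to 1 on $s^2Q$, such that the sets $\{0<\kappa_i<1\}$ are disjoint. For each $k$, one of these sets carries at most $C/N$ of the integral of $|\nabla^lw_k|$. With this $i$ put $\varphi=\kappa_iw_k+(1-\kappa_i)b_k$. Leibniz' rule and (c) give

$$\begin{aligned}m_k\le{}&\int_{G_k}H_k[v_k]+L\int_{sQ\setminus G_k}(1+|\nabla^lw_k|)+\frac{LC}N\\&+L\int_{Q\setminus s^2Q}(1+|\nabla^lb_k|)+C_{N,s}\|w_k-b_k\|_{W^{l-1,1}(sQ)}.\end{aligned}$$

Let $k\to\infty$, then $N\to\infty$, and finally $s\uparrow1$. ∎

*Proof of theorem 3.1.* We may assume that $I(u_j)$ has a finite limit, and that the measures $\mu_j=f(x,Ju_j,\nabla^lu_j)\mathcal L^n$ converge weakly in $\Omega$ to a measure $\mu$. Then $\mu(\Omega)\le\lim I(u_j)$. Write $z_0=Ju(x_0)$. Since $\mathcal L^n$ and $|D^cu|$ are mutually singular, it suffices to prove

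$$\frac{d\mu}{d\mathcal L^n}(x_0)\ge f(x_0,z_0,\xi_0),\quad\xi_0=\nabla^lu(x_0),\quad\text{for a.e. }x_0, \tag{3.4}$$

$$\frac{d\mu}{d|D^lu|}(x_0)\ge f^\infty(x_0,z_0,\xi_0),\quad\xi_0=\frac{dD^lu}{d|D^lu|}(x_0),\quad\text{for }|D^cu|\text{-a.e. }x_0. \tag{3.5}$$

Fix a point at which the relevant conclusions of (F1)–(F3) hold, and denote the finite left member by $\mu_0$. Put $h=f(x_0,z_0,\cdot)$. We may assume $h\not\equiv0$.

We choose a unit cube $Q$, radii $r_k\to0$, and numbers $t_k\ge1$, in such a way that the cubes $Q_k=x_0+r_kQ$ satisfy $\mu(\partial Q_k)=0$. For (3.4), the cube $Q$ is arbitrary and $t_k=1$.

For (3.5), write $\xi_0=a\otimes\nu^l$, let $Q$ have an edge parallel to $\nu$, and fix $\tau\in(0,1)$. By (F3), $t(r)=r^{-n}|D^lu|(x_0+rQ)\to\infty$. Take a geometric sequence of ratio $\tau$ that avoids the countably many radii at which $\mu$ charges the boundary. It has a subsequence $r_k$ with $t(\tau r_k)\ge t(r_k)\ge1$. Set $t_k=t(r_k)$.

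In both cases $t_kr_k\to0$, $\mu(Q_k)/(t_kr_k^n)\to\mu_0$, and $|D^lu|(Q_k)/(t_kr_k^n)$ is bounded. Define

$$T_kw(y)=\frac{(w-P_k)(x_0+r_ky)}{t_kr_k^l},$$

where $P_k$ is the polynomial of degree $\le l-1$ for which $\int_QJT_ku\,dy=0$. By Poincaré's inequality, $T_ku$ is bounded in $BV^l(Q)$. Along a subsequence, $T_ku\to v$ in $W^{l-1,1}(Q)$. For $r_k\le1$ and every $w$,

$$|(Jw-JP_k)(x_0+r_ky)|\le t_kr_k|JT_kw(y)|. \tag{3.6}$$

Taking $w=u$, we see that $JP_k(x_0+r_k\,\cdot)\to z_0$ in $L^1(Q)$. These are polynomials of bounded degree, so the convergence is uniform.

Set $M_k=(t_kr_k)^{-1/2}$. Choose $j(k)$ so large that $v_k=T_ku_{j(k)}$ satisfies

$$\int_Q\min\{|Jv_k-JT_ku|,M_k\}\,dy\le\frac1k,\qquad\mu_{j(k)}(Q_k)\le\mu(Q_k)+\frac{t_kr_k^n}k.$$

By (3.6),

$$Ju_{j(k)}(x_0+r_ky)\to z_0\quad\text{uniformly for }y\in A_k=\{|Jv_k|<M_k\}. \tag{3.7}$$

The functions $H_k(\xi)=h(t_k\xi)/t_k$ satisfy (2.2) with the same constant as $h$. From (2.3) and (3.7) we obtain

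$$\limsup_{k\to\infty}\int_{A_k}H_k(\nabla^lv_k)\,dy\le\mu_0.$$

Thus (a) and (c) of lemma 3.1 hold. For every choice of $b_k$ satisfying (b) we conclude that

$$\limsup_{k\to\infty}m_k\le\mu_0. \tag{3.8}$$

In the case (3.4), $D^lT_ku\to\xi_0\mathcal L^n$ in total variation. Hence $v$ is a polynomial with $\nabla^lv=\xi_0$. We take $b_k=v$. Then $m_k\ge h(\xi_0)$ by (2.1), and (3.4) follows.

In the case (3.5), the measures $|D^lT_ku|$ have mass 1 on $Q$ and mass at least $\tau^n$ on $\tau Q$. A subsequence converges weakly to a measure $\gamma\ge0$ with $\tau^n\le\gamma(Q)\le1$. By (F1), $D^lv=\xi_0\gamma$. Consequently $\nabla^{l-1}v$ depends only on $y\cdot\nu$, and $\gamma$ is the product of a measure $\gamma'$ on $(-\frac12,\frac12)$ with Lebesgue measure on the cross section of $Q$.

Choose nonnegative $\gamma_k\in C_c^\infty(-\frac12,\frac12)$ with integral $\gamma(Q)$ that converge weakly to $\gamma'$. Define $b_k$ by

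$$\nabla^lb_k=\gamma_k(y\cdot\nu)\,\xi_0,\qquad\int_QJb_k\,dy=0.$$

This is possible because $\xi_0=a\otimes\nu^l$. By compactness $b_k\to v$ in $W^{l-1,1}(Q)$. Since no mass is lost in the limit, (b) holds.

The function $\gamma_k-\gamma(Q)$ has mean zero, and so has a smooth periodic $l$-th primitive. For $\varphi\in b_k+C_c^\infty(Q)$, the field $\nabla^l\varphi-\gamma(Q)\xi_0$ is therefore, on $Q$, the $l$-th gradient of a smooth $Q$-periodic map. Hence

$$m_k\ge\frac{h(t_k\gamma(Q)\xi_0)}{t_k}\longrightarrow\gamma(Q)f^\infty(x_0,z_0,\xi_0).$$

The limit exists because $h$ is convex along $\xi_0$. By (3.8), $\mu_0\ge\tau^nf^\infty(x_0,z_0,\xi_0)$. Letting $\tau\uparrow1$ proves (3.5). ∎

*Remark.* The lower bound in (2.2) cannot simply be omitted, as a variant of Eisen's example [12] shows. Let $n=l=1$, $d=2$, and $f=|z_1||\xi_2|$. The map $(1,x)$ is an $L^1$ limit of maps whose second component increases only on short intervals where the first component vanishes. These maps have energy zero, while $(1,x)$ does not.

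## 4. The relaxed integral

**Theorem 4.1.** *Assume A), C) and D), and let $u\in BV^l(\Omega)$. Every sequence $u_j\in W^{l,1}(\Omega)$ converging to $u$ in $W^{l-1,1}(\Omega)$ satisfies $\liminf I(u_j)\ge\bar I(u)$. For some such sequence, $I(u_j)\to\bar I(u)$.*

We first fix notation at a point $x_0\in S$ where the conclusions of (F1), (F2) and (F4) hold. Let $z'=J'u(x_0)$, let $q$ be given by (2.5), let $K_0$ be the value of $K$ at this point, and put

$$H(\zeta,\xi)=f^\infty(x_0,z',\zeta,\xi).$$

Since $\nabla^{l-1}u(x_0+r\,\cdot)\to\nabla^{l-1}q$ in $L^1_{\rm loc}$, Poincaré's inequality provides polynomials $P_r$ of degree $\le l-2$ such that, with

$$T_rw(y)=r^{1-l}(w-P_r)(x_0+ry),$$

we have $T_ru\to q$ in $W^{l-1,1}(B_n)$. The ball $B_n$ contains $B_1$ and all unit cubes. As after (3.6), $J'P_r(x_0+r\,\cdot)\to z'$ uniformly on $B_n$. For $x=x_0+ry$ with $y\in B_n$, and for any $w$, it follows that

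$$|J'w(x)-z'|\le o(1)+r|JT_rw(y)|.$$

Also

$$rf(x,Jw,\nabla^lw)=F\big(x,J'w(x),\nabla^{l-1}T_rw(y),r,\nabla^lT_rw(y)\big).$$

By the homogeneity of $F$ and its uniform continuity on compact sets,

$$\big|rf(x,Jw,\nabla^lw)-H[T_rw](y)\big|\le\varepsilon_M(r)\big(1+|\nabla^lT_rw(y)|\big)\quad\text{if }|JT_rw(y)|\le M. \tag{4.1}$$

Here $\varepsilon_M(r)$ does not depend on $w$, and $\varepsilon_M(r)\to0$ as $r\to0$ for each fixed $M$.

The approximating sequence will be built from two lemmas. In them we use the auxiliary energy

$$\tilde I(w;X)=I_d(w;X)+L|D^jw|(X)\le L\big(|X|+|D^lw|(X)\big). \tag{4.2}$$

**Lemma 4.1.** *Assume C) and D), and let $\varepsilon>0$. For $\mathcal H^{n-1}$-a.e. $x_0\in S$ and every sufficiently small ball $B=B(x_0,r)$, there is a $w\in BV^l(B)$, equal to $u$ near $\partial B$, such that*

$$\|w-u\|_{W^{l-1,1}(B)}\le\varepsilon|D^lu|(B),\qquad\tilde I(w;B)\le\int_{S\cap B}K\,d\mathcal H^{n-1}+\varepsilon|D^lu|(B).$$

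*Proof.* By (F1) and (F4) we may assume that

$$r^{1-n}|D^lu|(B)\to\omega_{n-1}|a|>0,\qquad r^{1-n}\int_{S\cap B}K\,d\mathcal H^{n-1}\to\omega_{n-1}K_0. \tag{4.3}$$

Let $(Q,\varphi)$ be a profile, and put $\varphi_r(y)=r^{l-1}\varphi(y/r)$. Since $q$ is positively homogeneous of degree $l-1$, we have $\varphi_r=q$ for $|y\cdot\nu|\ge r/2$, and $J\varphi_r$ is bounded on $B_1$ uniformly for $r\le1$. In particular $\varphi_r\to q$ in $W^{l-1,1}(B_1)$. By periodicity, the measures $H[\varphi_r]\mathcal L^n$ and $|\nabla^l\varphi_r|\mathcal L^n$ converge weakly to multiples of $\mathcal H^{n-1}\llcorner\nu^\perp$. The factors are $\int_QH[\varphi]$ and $\int_Q|\nabla^l\varphi|$ respectively.

Fix $s<1$, and let $\kappa\in C_c^\infty(B_1;[0,1])$ equal 1 on $B_s$. Define $w$ by

$$T_rw=\kappa\varphi_r+(1-\kappa)T_ru.$$

Then $\|w-u\|_{W^{l-1,1}(B)}=o(r^n)$. We estimate the energy by (4.1) on $B_s$ and by (4.2) on $B_1\setminus B_s$. The terms containing derivatives of $\kappa$ tend to zero, because $\varphi_r-T_ru\to0$ in $W^{l-1,1}(B_1)$. Using (F4), we obtain

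$$\limsup_{r\to0}r^{1-n}\tilde I(w;B)\le\omega_{n-1}\int_QH[\varphi]+L\omega_{n-1}(1-s^{n-1})\Big(|a|+\int_Q|\nabla^l\varphi|\Big).$$

Choose first a nearly optimal profile and then $s$ close to 1. The lemma now follows from (4.3). ∎

**Lemma 4.2.** *Assume C) and D). For each $u\in BV^l(\Omega)$ there are $w_j\in C^\infty(\Omega)\cap W^{l,1}(\Omega)$ with $w_j\to u$ in $W^{l-1,1}(\Omega)$ and $\limsup I(w_j)\le\tilde I(u;\Omega)$.*

*Proof.* Let $\sigma=\mathcal L^n+|D^lu|$ on $\Omega$, and write $(\mathcal L^n,D^lu)=\gamma\sigma$. The density $\gamma$ takes its values in the convex set $\{(s,\xi):s\ge0,\ s+|\xi|\le1\}$, on which $0\le F\le L$. Given $\varepsilon>0$, choose open sets $\Omega'\Subset\Omega''\Subset\Omega$ with $\sigma(\Omega\setminus\Omega')<\varepsilon$.

Let $\rho\ge0$ be a standard mollifier, and put

$$u_\delta=\rho_\delta*u,\qquad\gamma_\delta=\frac{\rho_\delta*(\gamma\sigma)}{\rho_\delta*\sigma}.$$

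Homogeneity gives $f(x,Ju_\delta,\nabla^lu_\delta)=F(x,Ju_\delta,\gamma_\delta)\,(\rho_\delta*\sigma)$. For small $\delta$, with $x=y+\delta e$ on the right, we therefore have

$$\int_{\Omega'}f(x,Ju_\delta,\nabla^lu_\delta)\,dx\le\int_{\Omega''}\!\int F\big(x,Ju_\delta(x),\gamma_\delta(x)\big)\rho(e)\,de\,d\sigma(y). \tag{4.4}$$

The functions $\gamma_\delta(y+\delta e)$ tend to $\gamma(y)$ in $L^1$ of the product measure in (4.4). Indeed, this is clear if $\gamma$ is replaced by a continuous function, and the linear map $\gamma\mapsto\gamma_\delta(y+\delta e)$ has norm at most 1 on $L^1(\sigma)$. By (F2), $Ju_\delta(y+\delta e)\to Ju(y)$ for $\sigma$-a.e. $y\notin S$. By bounded convergence, the upper limit of (4.4) as $\delta\to0$ is at most

$$\int_{\Omega\setminus S}F(y,Ju,\gamma)\,d\sigma+L\sigma(S)=\tilde I(u;\Omega).$$

Now take a locally finite partition of unity $\kappa_0,\kappa_1,\dots$ in $C_c^\infty(\Omega)$ with $\kappa_0=1$ on $\Omega'$, and put $w=\sum\kappa_iu_{\delta_i}$. Since the derivatives of $\sum\kappa_i$ vanish,

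$$\Big|\nabla^lw-\sum\kappa_i\,\rho_{\delta_i}*D^lu\Big|+|Jw-Ju|\le\sum C_i\,1_{\operatorname{supp}\kappa_i}|Ju_{\delta_i}-Ju|,$$

where $C_i$ depends only on $\kappa_i$. For small $\delta_i$ the right member has integral at most $\varepsilon$. As $\kappa_i1_{\Omega\setminus\Omega'}$ is upper semicontinuous with compact support, we can also arrange that

$$\int_{\Omega\setminus\Omega'}\kappa_i\,\rho_{\delta_i}*|D^lu|\,dx\le\int_{\Omega\setminus\Omega'}\kappa_i\,d|D^lu|+2^{-i}\varepsilon.$$

Thus $w\in W^{l,1}(\Omega)$, and by C) its energy outside $\Omega'$ is at most $4L\varepsilon$. In $\Omega'$ we have $w=u_{\delta_0}$, so the energy there is at most $\tilde I(u;\Omega)+\varepsilon$ for small $\delta_0$. ∎

*Proof of theorem 4.1.* For the lower bound, define $\mu_j$ and $\mu$ as in section 3. In view of (3.4) and (3.5), it remains to show that

$$\mu_0:=|a|\,\frac{d\mu}{d|D^lu|}(x_0)\ge K_0\qquad\text{for }\mathcal H^{n-1}\text{-a.e. }x_0\in S. \tag{4.5}$$

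Let $Q$ be a unit cube with an edge parallel to $\nu$. Choose $r_k\to0$ such that $Q_k=x_0+r_kQ$ satisfies $\mu(\partial Q_k)=0$. By (F1) and (F4), $r_k^{1-n}\mu(Q_k)\to\mu_0$. Choose $j(k)$ so that

$$v_k=T_{r_k}u_{j(k)}\to q\ \text{ in }W^{l-1,1}(Q),\qquad r_k^{1-n}\mu_{j(k)}(Q_k)\to\mu_0.$$

By C), $\int_Q|\nabla^lv_k|$ is bounded. Let $M_k\to\infty$ so slowly that $\varepsilon_{M_k}(r_k)\to0$. Then (4.1) gives

$$\limsup_{k\to\infty}\int_{\{|Jv_k|<M_k\}}H[v_k]\,dy\le\mu_0.$$

We apply lemma 3.1 with $H_k=H$ and $b_k=q_k$; condition (b) follows from (2.8). Let $\psi\in C_c^\infty(Q)$. Extend it periodically along the edges orthogonal to $\nu$, and by zero for $|y\cdot\nu|\ge\frac12$. Then $(Q,q_k+\psi)$ is a profile. Hence $m_k\ge K_0$, which proves (4.5).

For the upper bound, fix $\varepsilon>0$. By the Vitali–Besicovitch covering theorem, there are finitely many balls $B\Subset\Omega$ as in lemma 4.1, with disjoint closures and $|D^lu|(\partial B)=0$, that cover $S$ up to a set of $|D^ju|$-measure less than $\varepsilon$. In each ball replace $u$ by the corresponding $w$. The resulting map $\tilde u\in BV^l(\Omega)$ satisfies

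$$\|\tilde u-u\|_{W^{l-1,1}}\le\varepsilon|D^lu|(\Omega),\qquad\tilde I(\tilde u;\Omega)\le\bar I(u)+\varepsilon|D^lu|(\Omega)+L\varepsilon.$$

Apply lemma 4.2 to $\tilde u$, and take a diagonal sequence as $\varepsilon\to0$. ∎

## 5. The existence of a minimizer

We allow an additional term $I_0(u)=\int_\Omega f_0(x,Ju)\,dx$. Here $f_0$ is a Carathéodory function, possibly zero, with $|f_0(x,z)|\le\beta(x)+C|z|$ for some $\beta\in L^1(\Omega)$. Thus $I_0$ is continuous on $W^{l-1,1}(\Omega)$.

**Theorem 5.1.** *Let $\Omega$ be a bounded Lipschitz domain, and assume A), C) and D).*

(i) *The functional $\bar I+I_0$ attains its minimum on each closed ball of $BV^l(\Omega)$.*

(ii) *Suppose also that $f_0(x,z)\ge c|z^0|-\beta(x)$, where $c>0$ and $z^0$ is the $E_0$-component of $z$. Then*

$$\min_{BV^l(\Omega)}(\bar I+I_0)=\inf_{W^{l,1}(\Omega)}(I+I_0).$$

*Every minimizing sequence for the right member has a subsequence that converges in $W^{l-1,1}$ to a minimizer for the left member.*

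*Proof.* Let $u_k,u\in BV^l(\Omega)$ and $u_k\to u$ in $W^{l-1,1}$. By theorem 4.1 there are $w_k\in W^{l,1}$ with $\|w_k-u_k\|_{W^{l-1,1}}\le1/k$ and $I(w_k)\le\bar I(u_k)+1/k$. The same theorem then gives $\bar I(u)\le\liminf\bar I(u_k)$. Closed balls of $BV^l(\Omega)$ are compact in $W^{l-1,1}(\Omega)$, and (i) follows.

In case (ii), a minimizing sequence has $\|u_j\|_{L^1}+\|\nabla^lu_j\|_{L^1}$ bounded, and so is bounded in $W^{l,1}(\Omega)$. A subsequence converges in $W^{l-1,1}$ to some $u_0\in BV^l(\Omega)$. The two assertions of theorem 4.1 give

$$(\bar I+I_0)(u_0)\le\inf_{W^{l,1}}(I+I_0)\le\inf_{BV^l}(\bar I+I_0).\qquad∎$$

## Appendix A

*Proof of theorem 3.2.* Constants $C$ depend only on $n,d,l,U,U'$. Fix

$$r_0=\tfrac1{10}\min\{1,\operatorname{dist}(U',\partial U)\},\qquad0<\varepsilon_0<\min\{\omega_{n-1},\,2^{-2n-3}\omega_n\}.$$

*Step 1. Choice of a level.* Let $g=|Jv|$. Where $g>0$, this function is smooth and $|\nabla g|\le g+|\nabla^lv|$. The coarea formula and (3.1) give

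$$\int_0^M\mathcal H^{n-1}(\{g=t\})\,dt\le\Lambda.$$

The integral of $1/t$ over $[M^{1/4},M^{1/2}]$ is $\frac14\log M$. By Sard's theorem, this interval therefore contains a regular value $t$ for which the smooth hypersurface $\Sigma=\{g=t\}$, possibly empty, satisfies

$$t\,\mathcal H^{n-1}(\Sigma)\le\frac{5\Lambda}{\log M}. \tag{A.1}$$

If $M_0$ is large, then $t\ge1$, and (3.1) also gives

$$|\{g>t\}|\le\Lambda/t<\tfrac12|B_{r_0}|. \tag{A.2}$$

*Step 2. The exceptional balls.* Let $D$ be the set of those $x\in\overline{U'}$ for which

$$\mathcal H^{n-1}\big(\Sigma\cap\overline{B(x,r)}\big)\ge\varepsilon_0r^{n-1}\quad\text{for some }r=r(x)\in(0,r_0].$$

Since $\Sigma$ is smooth and $\varepsilon_0<\omega_{n-1}$, we have $\Sigma\cap\overline{U'}\subset D$.

The set $D$ is compact. Indeed, let $x_k\in D$, $x_k\to x$ and $r(x_k)\to r$. If $r>0$, the defining inequality passes to the limit. If $r=0$, then $x\in\Sigma$.

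Cover $D$ by finitely many balls $B(x,2r(x))$, and select a disjoint subfamily whose triples cover $D$. Denote the triples by $B(x_i,r_i)$, and number them so that $1\ge r_1\ge r_2\ge\cdots$. By disjointness and (A.1),

$$t\sum_ir_i^{n-1}\le Ct\,\mathcal H^{n-1}(\Sigma)\le\frac{C\Lambda}{\log M}. \tag{A.3}$$

Let $X$ be the compact set $\overline{U'}\setminus\bigcup_iB(x_i,r_i)$.

*Step 3. Short paths.* We show that $g<t$ on $X$, and that any $x,x'\in X$ with $0<|x-x'|\le r_0/2$ can be joined in $\{g<t\}$ by a polygon of length at most $36|x-x'|$.

Let $x\in X$, $r\le r_0$ and $B=B(x,r)$. For fixed $e\ne0$, consider the points $y$ for which the segment $[y,y+e]$ lies in $B$ and meets $\Sigma$. They lie over the orthogonal projection of $\Sigma\cap B$ along $e$. Their measure is therefore at most $2r\mathcal H^{n-1}(\Sigma\cap B)\le2\varepsilon_0r^n$.

Integrate over $|e|<2r$ and use Fubini's theorem. We find a point $y\in B$ for which the set

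$$Y(x,r)=\{y'\in B:[y,y']\cap\Sigma=\emptyset\}$$

satisfies

$$|B\setminus Y(x,r)|\le2^{n+1}\varepsilon_0r^n\le\tfrac14|B_{r/2}|. \tag{A.4}$$

Any two points of $Y(x,r)$ are joined through $y$, within $B\setminus\Sigma$, by a polygon of length at most $4r$.

By (A.4), $Y(x,r)$ meets $Y(x,r/2)$. Since $x\notin\Sigma$, small balls about $x$ miss $\Sigma$. Passing through finitely many of the sets $Y(x,2^{-k}r)$, we can thus join each point of $Y(x,r)$ to $x$ by a polygon in $U\setminus\Sigma$ of length at most $9r$.

The sign of $g-t$ is constant along such a polygon. If $g(x)>t$, then $g>t$ on $Y(x,r_0)$, contrary to (A.2) and (A.4). Hence $g(x)<t$, and all these polygons lie in $\{g<t\}$.

Finally, let $r=2|x-x'|\le r_0$. Both $B(x,r)$ and $B(x',r)$ contain $B(x,r/2)$. By (A.4), the sets $Y(x,r)$ and $Y(x',r)$ have a common point. This gives a polygon from $x$ to $x'$ of length at most $18r$.

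*Step 4. Extension from $X$.* We construct $V\in W^{l-1,\infty}(\mathbb R^n)$ with

$$V=v\ \text{ on }X,\qquad|JV|\le Ct\ \text{ a.e.} \tag{A.5}$$

For $l=1$ take $V=v1_X$. Let $l\ge2$. For $|\alpha|\le l-2$ put

$$R_\alpha(x,y)=\partial^\alpha v(x)-\sum_{|\alpha+\beta|\le l-2}\partial^{\alpha+\beta}v(y)\frac{(x-y)^\beta}{\beta!}.$$

Then $R_\alpha(x,x)=0$. On differentiation in $y$ the sum telescopes, so that

$$|\nabla_yR_\alpha(x,y)|\le C|\nabla^{l-1}v(y)|\,|x-y|^{l-2-|\alpha|}.$$

Integration along the polygons of step 3 gives

$$|\partial^\alpha v(x)|\le t,\qquad|R_\alpha(x,x')|\le Ct|x-x'|^{l-1-|\alpha|}\qquad(x,x'\in X). \tag{A.6}$$

For $|x-x'|>r_0/2$ the second inequality follows directly from the first. Whitney's extension theorem [23; chapter VI, theorem 4] states that data satisfying (A.6) on a closed set have an extension in $W^{l-1,\infty}(\mathbb R^n)$ of norm at most $Ct$, with a constant independent of the set. This proves (A.5).

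Let $\rho\in C_c^\infty(B_1)$ have integral 1 and vanishing moments of orders $1,\dots,l$, and put $V_i=\rho_{r_i}*V$. By (A.5) and Taylor's formula,

$$|\nabla^m(V_i-V)|\le Ct\,r_i^{l-1-m}\quad(0\le m\le l-1),\qquad|\nabla^lV_i|\le Ct\,r_i^{-1}. \tag{A.7}$$

*Step 5. A partition of unity.* Set

$$\lambda_i(x)=2^n\Big(1+\frac{|x-x_i|^2}{r_i^2}\Big)^{-n},\qquad\Phi_i=\lambda_1+\dots+\lambda_i,\qquad\Phi_0=0,$$

and let $\Phi$ be the sum of all the $\lambda_i$. We have $\lambda_i\le2^n$ everywhere, $\lambda_i\ge1$ on $B(x_i,r_i)$, and $\int\lambda_i\,dx=Cr_i^n$. In particular, the open set $O=U'\cap\{\Phi<1\}$ lies in $X$. The reason for using functions without compact support is the pointwise bound

$$|\nabla^k\lambda_i|\le Cr_i^{-k}\lambda_i\qquad(0\le k\le l). \tag{A.8}$$

Divide $[\frac14,\frac34)$ into $N$ equal half-open intervals. Since $g<M$ on $O$, it follows from (3.1) that one of them, say $[s,s')$, satisfies

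$$\int_{U'\cap\{s\le\Phi<s'\}}|\nabla^lv|\,dx\le\frac\Lambda N. \tag{A.9}$$

Let $\eta$ be smooth and nonincreasing, equal to 1 on $(-\infty,s]$ and to 0 on $[s',\infty)$, with $|\eta^{(k)}|\le CN^k$ for $k\le l+1$. Define

$$\theta=\eta(\Phi),\qquad\psi_i=\eta(\Phi_{i-1})-\eta(\Phi_i)=-\lambda_i\int_0^1\eta'(\Phi_{i-1}+\tau\lambda_i)\,d\tau.$$

Then $\theta+\sum_i\psi_i=1$.

Because the radii decrease, (A.8) shows that $\Psi=\Phi_{i-1}+\tau\lambda_i$ satisfies $|\nabla^k\Psi|\le Cr_i^{-k}\Psi$. The function $\eta'(\Psi)$ and all its derivatives vanish where $\Psi>\frac34$. The chain rule therefore gives

$$|\nabla^k\psi_i|\le CN^{k+1}r_i^{-k}\lambda_i\,1_{\{\Phi_{i-1}<1\}}\qquad(0\le k\le l). \tag{A.10}$$

At any point, the indices with $\Phi_{i-1}<1$ form an initial segment. Hence, however the balls overlap,

$$\sum_i\lambda_i\,1_{\{\Phi_{i-1}<1\}}\le1+2^n. \tag{A.11}$$

*Step 6. The truncation.* On $U'$ put

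$$w=\theta v+\sum_i\psi_iV_i,\qquad G=U'\cap\{\Phi<s\}.$$

The map $w$ is smooth and equals $v$ in $G$. We have $V=v$ in the open set $O$, while $\theta$ and its derivatives vanish on $U'\setminus O$. Therefore $w=V+\sum_i\psi_i(V_i-V)$. From (A.5), (A.7), (A.10), (A.11) and $r_i\le1$ we obtain

$$|Jw|\le CN^lt\le CN^lM^{1/2}. \tag{A.12}$$

For the $l$-th derivative we apply Leibniz' rule to the definition of $w$. In the terms containing $\nabla^k\theta$ with $k\ge1$, we may replace $v$ by $V$ and $\nabla^k\theta$ by $-\sum_i\nabla^k\psi_i$. Hence, almost everywhere,

$$\begin{aligned}|\nabla^lw-\theta\nabla^lv|&\le\sum_i\psi_i|\nabla^lV_i|+C\sum_i\sum_{k=1}^l|\nabla^k\psi_i|\,|\nabla^{l-k}(V_i-V)|\\&\le CN^{l+1}t\sum_ir_i^{-1}\lambda_i.\end{aligned}$$

The last expression has integral at most $CN^{l+1}t\sum_ir_i^{n-1}$. Moreover,

$$|U'\setminus G|\le4\int\Phi\,dx\le C\sum_ir_i^{n-1}.$$

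Combining these estimates with (A.3), (A.9) and the first inequality in (A.12), we find

$$\int_{U'\setminus G}\big(1+|Jw|+|\nabla^lw|\big)\,dx\le\frac\Lambda N+\frac{CN^{l+1}\Lambda}{\log M}.$$

Choose $N\ge2\Lambda/\varepsilon$. Then choose $M_0$ so large that, for $M\ge M_0$, the last term is at most $\varepsilon/2$ and the right member of (A.12) is less than $M$. This proves (3.2). ∎

## Appendix B

Theorem 3.2 also applies to superlinear integrands. The weak lower semicontinuity theorems of [22], [20], [8], [10] concern sequences whose $l$-th gradients are bounded in $L^p$. Here this bound is replaced by a local assumption on $f$.

**Theorem B.1.** *Let $1<p<\infty$, and let $f\ge0$ be a finite Carathéodory function. Suppose that for a.e. $x_0$ and every $z_0$, the function $h=f(x_0,z_0,\cdot)$ either vanishes identically or satisfies the following conditions for some $L=L(x_0,z_0)>0$:*

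(i) *$h$ is convex, or $h$ is quasiconvex and $h(\xi)\le L(1+|\xi|^p)$;*

(ii) *$f(x,z,\xi)\ge L^{-1}|\xi|^p-L$ for all $\xi$ and all $(x,z)$ near $(x_0,z_0)$.*

*Then, for $u$ and $u_j$ as in theorem 3.1,*

$$\int_\Omega f(x,Ju,\nabla^lu)\,dx\le\liminf_{j\to\infty}I(u_j).$$

*Proof.* We must prove (3.4), and may assume $h\not\equiv0$. By the Scorza-Dragoni theorem, we may also assume that $x_0$ is a density point of a compact set $X$ such that $f$ is continuous on $X\times Z\times E_l$. Construct $v,v_k,A_k$ as in section 3, with $t_k=1$. By (3.7) and (ii), $\int_{A_k}|\nabla^lv_k|^p$ is bounded for large $k$.

Fix a positive integer $m$, and put $h_m(\xi)=\min\{h(\xi),m(1+|\xi|)\}$. As $(x,z)\to(x_0,z_0)$ with $x\in X$, we have $f(x,z,\xi)\ge h_m(\xi)-o(1)$ uniformly in $\xi$. For large $|\xi|$ this follows from (ii), and for bounded $\xi$ from continuity.

The part of $A_k$ on which $x_0+r_ky\notin X$ has measure tending to zero. By Hölder's inequality, the integral of $h_m(\nabla^lv_k)$ over it also tends to zero. Lemma 3.1, with $H_k=h_m$ and $b_k=v$, now yields

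$$\inf_{\varphi\in C_c^\infty(Q)}\int_Qh_m(\xi_0+\nabla^l\varphi)\,dy\le\mu_0. \tag{B.1}$$

If $h$ is convex, a supporting affine function at $\xi_0$ lies below $h_m$ for large $m$. Then (B.1) gives $h(\xi_0)\le\mu_0$.

In the quasiconvex case we use a projection argument of the kind found in [17], [19]. Choose $\varphi_m$ for which the integral in (B.1) is at most $\mu_0+1/m$. Let $N_m$ be the set on which $h_m$ and $h$ differ at $\xi_0+\nabla^l\varphi_m$. Then

$$\int_{N_m}(1+|\nabla^l\varphi_m|)\,dy\to0,\qquad\sup_m\int_{Q\setminus N_m}|\nabla^l\varphi_m|^p\,dy<\infty.$$

A bounded sequence in $L^1$ has a subsequence that becomes equi-integrable after sets of measure tending to zero are removed. Passing to a subsequence and enlarging $N_m$ by such sets, we obtain

$$\nabla^l\varphi_m=Y_m+W_m,\qquad W_m=1_{N_m}\nabla^l\varphi_m,$$

where $|N_m|\to0$, $W_m\to0$ in $L^1$, and $|Y_m|^p$ is equi-integrable.

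Let $\Pi$ be the orthogonal projection of $L^2(Q;E_l)$ onto the $l$-th gradients of $Q$-periodic maps. Its Fourier symbol is smooth away from the origin and homogeneous of degree zero. By Calderón–Zygmund theory, $\Pi$ is bounded on $L^r$ for $1<r<\infty$ and is of weak type $(1,1)$. Boundedness on $L^p$ and $L^{2p}$ shows that $|\Pi Y_m|^p$ is equi-integrable. The weak type estimate shows that

$$\Pi Y_m-Y_m=W_m-\Pi W_m\to0\quad\text{in measure}.$$

By the growth condition, (2.1) extends to periodic $W^{l,p}$ maps. Vitali's theorem now gives

$$h(\xi_0)\le\int_Qh(\xi_0+\Pi Y_m)\,dy=\int_Qh(\xi_0+Y_m)\,dy+o(1)\le\mu_0+|N_m|\,h(\xi_0)+o(1).$$

This proves (3.4). ∎

*Remark.* Along weakly convergent sequences in $W^{l,p}$, condition (ii) may be omitted: apply the theorem to $f+\varepsilon|\xi|^p$ and let $\varepsilon\to0$. This special case is known. Together with the weak compactness of balls, it gives Rothe's existence theorem for nonnegative integrands.
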